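\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Limits of Phase Adaptation in\\ STSAFT-Modulation and A-Barron Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation bounds for phase-adapted shallow networks on the line are governed by norms that depend on a quadratic-phase parameter $\lambda$. We determine on how large a set of phases these norms can be small, for an arbitrary target in $L^2(\R)$. Let $1\le q<2$ and $\gamma=1/q-1/2$. For polynomial weights of nonnegative frequency order, the largest STSAFT-modulation norm of type $M^{q,q}$ over $|\lambda|\le\Lambda$ is at most $C_\eps\Lambda^{\gamma(1-\alpha)/2+\eps}$ times its $L^q$ mean against any rescaled $\alpha$-dimensional Frostman measure. The exponent is sharp for every $0<\alpha\le1$. It follows that, for $0<\eta<1/4$, the phases which lower the bound of Hu, Liu, Liu and Shen by a factor $\Lambda^\eta$ have critical dimension $1-4\eta$, in the sense of Hausdorff content after rescaling. We also prove a Marstrand-type theorem. If a target has finite A-Barron norm of order zero at every phase, then its A-Barron order equals its infimum at almost every phase. The order exceeds that infimum by at least $\eta\in(0,1/2)$ on a set of Hausdorff dimension at most $1-2\eta$, and by more than $1/2$ at no more than two phases. Both bounds are attained. The proofs combine refined decoupling with the Furstenberg set estimate, and the extremal examples for the dimension bounds come from the Talbot effect. The results concern the norms in the approximation theorems, not the best approximation errors.
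\end{abstract}

\section{Introduction}

Since Barron's work \cite{Barron}, error bounds for shallow networks have often been expressed through weighted $L^1$ norms of a transform of the target. Abdeljawad and Cordero \cite{AC} used the short-time Fourier transform, and Abdeljawad, Carioni and Cordero \cite{ACC} used metaplectic transforms. Hu, Liu, Liu and Shen \cite{HLLS} work with the special affine Fourier transform (SAFT) and its short-time version (STSAFT). Their dictionary $\mathcal D_\lambda$ consists of windowed neurons multiplied by $e^{i\pi\lambda x^2}$. For a bounded interval $\Omega$, $n\ge1$ and $2\le r<\infty$, the argument of \cite[Section 3.3]{HLLS} bounds the best $N$-term error in $W^{n,r}(\Omega)$ by
\begin{equation}\label{eq:B}
 E_N(f;\mathcal D_\lambda)\le CN^{-1/2}B_\lambda(f),\qquad
 B_\lambda(f)=\br\lambda^n\,\|e^{-i\pi\lambda x^2}f\|_{M^{1,1}_{1\otimes v_{n+1-1/r}}}.
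\end{equation}
They compare these bounds across phases when $f$ is a chirp with a fixed envelope, and find the interval around the chirp rate on which the bound improves. They also give bounds in A-Fourier--Lebesgue and A-Barron norms, for one fixed transform.

This leaves open what the choice of phase can achieve for a general target. A signal may contain many chirps, and cancellation among its parts may make the norm small at phases that match none of them. Earlier comparisons involve one pair of phases at a time. For instance, multiplication by $e^{i\pi\lambda x^2}$ has norm of order $\br\lambda^\gamma$ on the unweighted space $M^{q,q}$, where $\gamma=1/q-1/2$ \cite{CN}; see \cite{FS} for mixed norms. We ask instead how many phases can be good for the same target. For $1\le q<2$ and frequency weights of order $s\ge0$, we give the sharp answer up to an arbitrarily small loss in the exponent.

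The question resembles the projection problem of Marstrand \cite{Marstrand}, Kaufman \cite{Kaufman} and Falconer \cite{Falconer82}, whose sharp planar form is due to Ren and Wang \cite{RW}. Indeed, the SAFT with phase $\lambda$ projects phase space along lines of slope $\lambda$. The added difficulty is that wave packets with the same projection interfere. As a function of $\lambda$, the SAFT solves the free Schr\"odinger equation, so we need lower bounds for $L^q$ norms of a solution on a fractal set of times. By duality, the $L^4$ square function estimate of Fefferman and C\'ordoba \cite{Fefferman,Cordoba} yields lower bounds for Lebesgue measure and $q\ge4/3$. The Barron case is $q=1$. We are not aware of an earlier result for that case, or of a sharp result for fractal sets.

The proof balances the two effects. When the wave packets are sparse at some scale, the theorem of Ren and Wang limits their overlap and we induct on scales. When they are dense at all scales, we limit their interference by the refined decoupling theorem of Guth, Iosevich, Ou and Wang \cite{GIOW}, which rests on \cite{BD}. Combining decoupling with Furstenberg estimates is an idea of Wang and Wu \cite{WW}, who used it for restriction estimates. Choosing scales from a branching function is standard in projection theory; see \cite{OS,RW}. Passing from a high-exponent upper bound to an $L^1$ lower bound is familiar from $\Lambda(p)$ sets \cite{Rudin}. Our main examples use the Talbot effect, whose arithmetic nature is well known \cite{KR,BBCRV}.

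There are four contributions. First, Theorem~\ref{thm:local} bounds the wave packet coefficients in a phase-space square by SAFT norms on an $\alpha$-dimensional set of phases. Second, Theorem~\ref{thm:global} shows that A-Fourier--Lebesgue regularity on such a set extends to every phase with a loss of $\gamma(1-\alpha)+\eps$ orders, as long as the resulting order is nonnegative. Corollary~\ref{cor:marstrand} is the resulting Marstrand-type theorem. Third, Theorem~\ref{thm:mod} gives the quantitative statement for STSAFT-modulation norms, and Corollary~\ref{cor:bound} applies it to \eqref{eq:B}. Fourth, Section~\ref{sec:ex} shows that the exponents in these statements cannot be improved. As in \cite[Section 3.3]{HLLS}, the quantities compared are upper bounds; we prove no lower bound for $E_N$ itself.

\section{Preliminaries}

Throughout,
\[
 1\le q<2,\qquad \gamma=\frac1q-\frac12,\qquad \theta=q\gamma=1-\frac q2,\qquad I=[-1,1],\qquad s\ge0 .
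\]
We write $q'$ for the conjugate exponent, $\br x=(1+|x|^2)^{1/2}$, $v_s=\br\cdot^s$ and $J_l=[l,l+1)$. For $0<\alpha\le1$, an \emph{$(\alpha,K)$-measure} is a Borel probability measure $\mu$ on $I$ with $\mu(J)\le K|J|^\alpha$ for every interval $J$. Implicit constants may depend on $q,\alpha,K,\eps$, the weight orders and the windows.

\subsection{The SAFT and Its Function Spaces}

Put $C_\lambda f=e^{i\pi\lambda x^2}f$ and
\[
 \F_\lambda f(\xi)=\widehat{C_{-\lambda}f}(\xi)=\int f(x)e^{-2\pi i(x\xi+\lambda x^2/2)}\,dx .
\]
This is the SAFT with the matrix $A_\lambda$ of \cite{HLLS}. Every SAFT differs from some $\F_\lambda$ by an affine change of $\xi$ and a factor of constant modulus. The A-Fourier--Lebesgue space $\F L^q_{s,\lambda}$ has the norm
\[
 \|f\|_{s,\lambda}=\|v_s\F_\lambda f\|_q ,
\]
and $q=1$ gives the A-Barron space. For $f\in L^2$ this norm is lower semicontinuous in $\lambda$, by Fatou's lemma. Since $\F_\lambda f$ is the convolution of $\F_{\lambda'}f$ with a function of modulus $|\lambda-\lambda'|^{-1/2}$, interpolation gives
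\begin{equation}\label{eq:disp}
 \|\F_\lambda f\|_{q'}\le|\lambda-\lambda'|^{-\gamma}\|\F_{\lambda'}f\|_q .
\end{equation}

Let $T_y$ and $M_k$ denote translation and modulation, and let $V_gf(y,\xi)=\br{f,M_\xi T_yg}$. The STSAFT-modulation norm is
\[
 \|f\|_{M^{p,q}_{m,\lambda}}=\big\|\,\|m\,V_g(C_{-\lambda}f)\|_{L^p_y}\big\|_{L^q_\xi}.
\]
For polynomial weights, changing the Schwartz window changes this norm by a bounded factor \cite{Gro}, uniformly in $\lambda$. We fix an even $g\ge0$ in $C_c^\infty((-\frac12,\frac12))$ with $\sum_{j\in\Z}g(x-j/2)^2=1$. In particular $g(0)=1$.

\subsection{Wave Packets}

For $z=(y,k)\in\Gamma=\frac12\Z\times\Z$, put $g_z=M_kT_yg$ and $c_z(f)=\br{f,g_z}$. By Fourier series, $(g_z)$ is a Parseval frame. With $\pi_\lambda z=k-\lambda y$, we have for every $h$
\begin{equation}\label{eq:packet}
 \F_\lambda(M_kT_yh)(\xi)=e^{2\pi iky}e^{-2\pi i(y\xi+\lambda y^2/2)}\,\F_\lambda h(\xi-\pi_\lambda z).
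\end{equation}
In particular $|c_z(f)|\lesssim\|\F_\lambda f\|_q$ for $\lambda\in I$. For a sequence $b$ on $\Gamma$, define the norm
\[
 [b]_\lambda=\Big(\sum_{l\in\Z}\Big(\sum_{\pi_\lambda z\in J_l}|b_z|^2\Big)^{q/2}\Big)^{1/q}.
\]
It is at most the $\ell^1$ norm, and its $q$th power is subadditive over disjoint supports.

Dyadic squares are half-open and, unless rescaled, have side $\ell(Q)\ge1$. We denote the centre by $z_Q=(y_Q,k_Q)$. For a finite nonempty set $P\subset\Gamma$, let
\[
 D(P)=\max_{Q\text{ dyadic}}\frac{\#(P\cap Q)}{\ell(Q)},\qquad
 \Phi(f,P)=\min_{z\in P}|c_z(f)|^q\cdot\#P\cdot D(P)^{-\theta}.
\]
The functional $\Phi$ does not involve a phase, but it controls the norms at all phases.

\begin{lemma}\label{lem:seq}
Let $f\in L^2$ and $\lambda\in I$. Then
\begin{equation}\label{eq:chain}
 \|f\|_{s,\lambda}^q\lesssim\sum_l\br l^{sq}\|\F_\lambda f\|_{L^2(J_l)}^q
 \lesssim\|f\|^q_{M^{2,q}_{1\otimes v_s,\lambda}}
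 \lesssim\big[(\br z^sc_z(f))_z\big]_\lambda^q .
\end{equation}
If $Q$ is a dyadic square of side $R$, then
\begin{equation}\label{eq:Phi}
 \big[(c_z(f))_{z\in Q}\big]_\lambda^q\lesssim\log^2(2R)\max_{P\subset Q\cap\Gamma}\Phi(f,P).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is H\"older's. For the second, use
$\int|V_gh(y,\xi)|^2dy=\int|\hat h(\xi')|^2|\hat g(\xi'-\xi)|^2d\xi'$ and $\hat g(0)\ne0$. For the third, expand $f=\sum c_zg_z$. For every $\nu$,
\[
 |V_g(C_{-\lambda}g_z)(y',\xi)|\lesssim\br{y'-y}^{-\nu}\br{\xi-\pi_\lambda z}^{-\nu}.
\]
Each strip $\pi_\lambda^{-1}J_l$ contains exactly one lattice point for each $y\in\frac12\Z$, and $\br{\pi_\lambda z}\lesssim\br z$. Now apply Young's inequality in each variable.

For \eqref{eq:Phi}, the coefficients below $R^{-2}\max_Q|c_z|$ contribute $O(\max_Q|c_z|^q)$, and $\Phi(f,\{z\})=|c_z|^q$. Split the others into $O(\log^2(2R))$ classes $P$ on which $a\le|c_z|<2a$, and such that each strip meeting $P$ contains between $h$ and $2h$ of its points. A square of side $\ell$ meets $O(\ell)$ strips, so $D(P)\lesssim h$. The class therefore contributes $\lesssim a^q(\#P/h)h^{q/2}\lesssim\Phi(f,P)$.
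\end{proof}

\subsection{Phase-Space Localization}

Fix a real $\chi\in C_c^\infty((-2,2))$ equal to $1$ on $I$, and a large integer $\nu$. For a dyadic square $Q$ of side $w$, put
\begin{align*}
 \Pi_Qf&=\chi\Big(\frac{\cdot-y_Q}{w}\Big)\,\F_0^{-1}\Big[\chi\Big(\frac{\cdot-k_Q}{w}\Big)\hat f\Big],\\
 W_{Q,\lambda}(\xi)&=\big(1+\dist(\xi,\pi_\lambda z_Q+[-5w,5w])\big)^{-\nu}.
\end{align*}

\begin{lemma}\label{lem:loc}
Let $\lambda\in I$. The kernel $\mathcal K$ of $\F_\lambda\Pi_Q\F_\lambda^{-1}$ satisfies
\begin{equation}\label{eq:kernel}
 |\mathcal K(\xi',\xi)|\lesssim w\br{w(\xi'-\xi)}^{-\nu}W_{Q,\lambda}(\xi).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\|\F_\lambda\Pi_Qf\|_q\lesssim\|W_{Q,\lambda}\F_\lambda f\|_q$.
\item[(ii)] $|c_z(f)-c_z(\Pi_Qf)|\lesssim w^{-\nu}\|W_{Q,\lambda}\F_\lambda f\|_q$ for $z\in Q\cap\Gamma$.
\item[(iii)] Let $\cQ$ be a family of dyadic squares of side $w$. If each interval $wJ_l$ contains $\pi_\lambda z_Q$ for at most $M$ of them, then $\sum_{Q\in\cQ}\|\F_\lambda\Pi_Qf\|_q^q\lesssim M^{2\theta}\|\F_\lambda f\|_q^q$.
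\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:packet} we may move $z_Q$ to $0$ when proving \eqref{eq:kernel}. The frequency cutoff multiplies $e^{2\pi i(\xi x+\lambda x^2/2)}$ by $\psi((\xi+\lambda x)/w)$, where $\psi$ is the Fourier transform of $\check\chi(h)e^{i\pi\lambda h^2/w^2}$. Hence
\[
 \mathcal K(\xi',\xi)=w\,\F_0\big[\chi(\cdot)\,\psi(\xi/w+\lambda\,\cdot)\big]\big(w(\xi'-\xi)\big).
\]
The functions $\psi$ are bounded in $\mathscr S$. Expanding the exponential shows that $\psi$ is a combination of derivatives of $\chi$ plus a term that is $O(w^{-\nu})$ in $\mathscr S$. So each derivative of $\psi$ at a point $u$ with $|u|\ge2$ is $O((w|u|)^{-\nu})$. If $|\xi|\ge5w$ and $|x|\le2$, then $|\xi/w+\lambda x|\ge3|\xi|/(5w)\ge3$. This proves \eqref{eq:kernel}, and (i) follows from Young's inequality.

For $z\in Q$ the spatial cutoff equals $1$ on the support of $g_z$, and the frequency cutoff equals $1$ within $w/2$ of $k$. Thus $g_z-\Pi_Q^*g_z=M_kT_y\tilde g$ with $\tilde g=O(w^{-\nu})$ in $\mathscr S$. Since $|\pi_\lambda z-\pi_\lambda z_Q|\le w$, (ii) follows from \eqref{eq:packet} and H\"older's inequality.

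Finally, consider the map $\F_\lambda f\mapsto(\F_\lambda\Pi_Qf)_{Q\in\cQ}$. It has norm $O(M)$ from $L^1$ to $\ell^1L^1$, because $\sum_QW_{Q,\lambda}\lesssim M$. It has norm $O(1)$ from $L^2$ to $\ell^2L^2$, by bounded overlap of the cutoffs. The Riesz--Thorin theorem gives the norm $O(M^{2/q-1})$ at exponent $q$, which is (iii).
\end{proof}

\subsection{Projections and Refined Decoupling}

A family of dyadic $\delta$-cubes is a \emph{$(\delta,\tau,C)$-set} if each ball of radius $\rho\in[\delta,1]$ meets at most a fraction $C\rho^\tau$ of them. A \emph{dyadic $\delta$-tube} is the union of the lines $k=\lambda y+\xi$ with $(\lambda,\xi)$ in a dyadic $\delta$-square and $\lambda\in I$. Tubes through a given square are identified with their slopes.

\begin{theorem}[Ren--Wang {\cite[Theorem 4.1]{RW}}]\label{thm:RW}
For $0<\alpha\le1$, $0<\tau\le2$ and $\eps>0$ there is $\eta>0$ such that the following holds for small dyadic $\delta$. Suppose that every square of a $(\delta,\tau,\delta^{-\eta})$-set in $[0,1)^2$ meets all tubes of some $(\delta,\alpha,\delta^{-\eta})$-subset of $\mathcal T$ with cardinality $\sim M$. Then
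\[
 \#\mathcal T\gtrsim\delta^{\eps-e(\tau)}M,\qquad e(\tau)=\min\Big\{\tau,\frac{\tau+\alpha}2,1\Big\}.
\]
\end{theorem}

We use its standard consequence for projections.

\begin{lemma}\label{lem:proj}
Fix $\tau\in(0,2]$ and $\eps>0$, and let $S\to\infty$ through powers of two. Let $\cQ$ be a family of dyadic squares of side $w$ in $[0,Sw)^2$ which, rescaled to $[0,1)^2$, is a $(1/S,\tau,S^{o(1)})$-set. Let $\mu$ be an $(\alpha,S^{o(1)})$-measure. For large $S$, every $\lambda$ outside a set of $\mu$-measure at most $1/10$ has the following property. If $\cQ'\subset\cQ$ and $\#\cQ'\ge\#\cQ/10$, then the points $\pi_\lambda z_Q$, $Q\in\cQ'$, meet at least $S^{e(\tau)-\eps}$ of the intervals $wJ_l$.
\end{lemma}

\begin{proof}
Rescale and put $\delta=1/S$. Suppose that the property fails on a set of measure more than $1/10$. Pigeonholing the mass of this set in dyadic $\delta$-intervals gives a $(\delta,\alpha,\delta^{-o(1)})$-set $\Theta$ of intervals that meet it. In each choose a failing $\lambda$ and a witness $\cQ'_\lambda$. The lines of slope $\lambda$ through the centres of $\cQ'_\lambda$ lie in fewer than $\delta^{\eps-e(\tau)}$ tubes. By double counting, at least $1/20$ of the squares belong to at least $1/20$ of the witnesses. These squares and tubes contradict Theorem~\ref{thm:RW}, applied with $\eps/2$ and $M=\#\Theta$.
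\end{proof}

For $G$ with $\widehat G\in C_c^\infty(\R^2)$, put
\[
 \phi^G_z(\lambda,\xi)=e^{-2\pi i(y\xi+\lambda y^2/2)}G(\lambda,\xi-\pi_\lambda z).
\]
Given $P\subset\Gamma\cap[0,R)^2$, let $Y(M,L)$ be the set of $(\lambda,\xi)\in[-2,2]\times\R$ such that at most $M$ points of $P$ satisfy $|\xi-\pi_\lambda z|\le L$.

\begin{theorem}[Refined decoupling {\cite[Theorem 4.2]{GIOW}}]\label{thm:dec}
Let $\eps>0$, $L=R^\eps$, $M\ge1$, and $U=\sum_{z\in P}b_z\phi_z^G$ with $|b_z|=1$. Then
\[
 \iint_{Y(M,L)}|U|^6\,d\xi\,d\lambda\lesssim_{G,\eps}L\,M^2\,\#P .
\]
\end{theorem}

This is the planar case of the cited theorem with exponent $6$ and scale $R^2$. In the variables $(R\xi,R^2\lambda)$, the function $\phi_z^G$ is concentrated on an $R\times R^2$ tube. Its spectrum lies in an $O(R^{-1})\times O(R^{-2})$ box tangent to a parabola, and its $L^6$ norm does not depend on $z$.

For an $(\alpha,K)$-measure it follows that
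\begin{equation}\label{eq:decmu}
 \iint_{Y(M,2L)}|U|^6\,d\xi\,d\mu(\lambda)\lesssim_{G,\eps}K\,R^{2(1-\alpha)}L\,M^2\,\#P ,
\end{equation}
with a constant independent of $K$. Indeed, $U(\cdot,\xi)$ has spectrum in $[-CR^2,CR^2]$, so
\[
 |U(\lambda,\xi)|^6\lesssim\int|U(\lambda',\xi)|^6R^2\br{R^2(\lambda-\lambda')}^{-\nu}\,d\lambda'.
\]
The range $|\lambda-\lambda'|>1/R$ is negligible. In the remaining range, $(\lambda,\xi)\in Y(M,2L)$ implies $(\lambda',\xi)\in Y(M,L)$. The integral of the kernel against $d\mu(\lambda)$ is $O(KR^{2-2\alpha})$.

\section{Lower Bounds for Phase-Dependent Norms}

\subsection{Local Estimates}

\begin{theorem}[Estimate on a phase-space square]\label{thm:local}
Let $\mu$ be an $(\alpha,K)$-measure and $\eps>0$. Let $f\in L^2$ satisfy $\|\F_\lambda f\|_q\le1$ for $\mu$-almost every $\lambda$. If $P\subset\Gamma$ lies in a dyadic square of side $R$, then
\[
 \Phi(f,P)\le C(q,\alpha,K,\eps)\,R^{\theta(1-\alpha)+\eps}.
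\]
\end{theorem}

\begin{proof}
\emph{An extremal sequence.} Call a sequence of data $(R,\mu,f,P)$ as in the statement \emph{admissible} if $R\to\infty$ and the measures are $(\alpha,R^{o(1)})$-measures. Write $\lessapprox$ and $\approx$ for relations that hold up to a factor $R^{o(1)}$. Let $\omega$ be the supremum of $\limsup\log\Phi/\log R$ over all admissible sequences. Since $|c_z|\lesssim1$, we have $\omega\le2$, and bounded $R$ causes no difficulty. It suffices to prove $\omega\le\theta(1-\alpha)$, so we may assume $\omega>0$.

By diagonalization there is an admissible sequence with $\Phi(f,P)\approx R^\omega$. After a time--frequency shift, $P\subset[0,R)^2$. Let $\mathcal N(\rho)$ be the number of dyadic squares of side $\rho$ that meet $P$. By the usual uniformization \cite[Lemma 3.6]{RW}, we may pass to a subset of proportion $R^{-o(1)}$ so that
\begin{equation}\label{eq:unif}
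 \#(P\cap Q)\approx\#P/\mathcal N(\ell(Q))
\end{equation}
for all dyadic $Q\subset[0,R)^2$ meeting $P$. The sequence remains extremal. Put $a=\min_P|c_z(f)|$ and $D=D(P)$. Then $a\gtrsim R^{-2}$ and $D\ge\#P/R$.

Along a subsequence, $\log\mathcal N(R^{1-x})/\log R$, with the scale rounded to a power of two, converges uniformly on $[0,1]$ to a Lipschitz function $\beta$. Let $\tau=\inf_{0<x\le1}\beta(x)/x\in[0,2]$. By \eqref{eq:unif},
\begin{equation}\label{eq:frost}
 \#(P\cap Q)\lessapprox(\ell(Q)/R)^\tau\,\#P\qquad(1\le\ell(Q)\le R).
\end{equation}
Fix a small $\eps>0$.

\medskip\noindent\emph{Case 1: $\tau<2-\alpha$.}
Choose $x_0\in(0,1)$ with $\beta(x_0)\le(\tau+\eps)x_0$. Take a dyadic $w\approx R^{1-x_0}$ and put $S=R/w$. Let $\cQ$ consist of the squares of side $w$ that meet $P$. Then $\#\cQ\lessapprox S^{\tau+\eps}$. By \eqref{eq:unif} and \eqref{eq:frost}, the rescaled family is a $(1/S,\tau,S^{o(1)})$-set.

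Put $M=S^{(\tau-\alpha)_+/2+3\eps}$. Call $Q$ \emph{crowded} at $\lambda$ if the interval $wJ_l$ containing $\pi_\lambda z_Q$ contains the projected centres of more than $M$ squares of $\cQ$. In this case $e(\tau)=\tau-(\tau-\alpha)_+/2$. The crowded squares thus occupy at most $\#\cQ/M\lessapprox S^{e(\tau)-2\eps}$ intervals. By Lemma~\ref{lem:proj}, outside a set of $\mu$-measure $1/10$, less than a tenth of the squares are crowded. If $\tau=0$, none is crowded.

Let $D_*=\max_{Q\in\cQ}D(P\cap Q)$. By Lemma~\ref{lem:loc}(ii) and \eqref{eq:unif},
\[
 \Phi_Q:=\Phi(\Pi_Qf,P\cap Q)\gtrapprox a^q\,\frac{\#P}{\#\cQ}\,D_*^{-\theta}.
\]
Fix $\eps'>0$, and call $Q$ \emph{weak} at $\lambda$ if $\|\F_\lambda\Pi_Qf\|_q^q\le w^{-\omega-\eps'}\Phi_Q$. For large $R$, every $Q$ is weak on a set of $\mu$-measure at most $1/10$. Otherwise we could restrict $\mu$ to that set, normalize it and $\Pi_Qf$, and obtain an admissible sequence at scale $w$ with exponent $\omega+\eps'$. By Markov's inequality, outside a set of measure $1/5$ at most half of the squares are weak.

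Hence there is $\lambda$ with $\|\F_\lambda f\|_q\le1$ at which at least $2/5$ of the squares are neither crowded nor weak. Lemma~\ref{lem:loc}(iii), applied to these squares, gives
$w^{-\omega-\eps'}a^q\,\#P\,D_*^{-\theta}\lessapprox M^{2\theta}$. That is,
\begin{equation}\label{eq:step}
 \Phi(f,P)\lessapprox w^{\omega+\eps'}\big(M^2D_*/D\big)^\theta .
\end{equation}
We always have $D_*\le D$. If $\tau>1$, then \eqref{eq:frost} gives $D_*\lessapprox S^{1-\tau}\#P/R\le S^{1-\tau}D$. Since $(\tau-\alpha)_+-(\tau-1)_+\le1-\alpha$, in both cases $M^2D_*/D\lessapprox S^{1-\alpha+6\eps}$. Thus \eqref{eq:step} yields
\[
 \omega\le(1-x_0)(\omega+\eps')+x_0\,\theta(1-\alpha+6\eps).
\]
Let $\eps'\to0$, rearrange and divide by $x_0$. We obtain $\omega\le\theta(1-\alpha+6\eps)$.

\medskip\noindent\emph{Case 2: $\tau\ge2-\alpha$.}
Replace $f$ by a small constant multiple of $\Pi_{[0,R)^2}f$. By Lemma~\ref{lem:loc}(i) and (ii), the sequence stays admissible and extremal. We keep the notation $a$ for the new minimum. By the spatial cutoff and \eqref{eq:kernel}, the coefficients outside $[-CR,CR)^2$ now have $\ell^1$ norm $O(1)$, for a suitable power of two $C$. Apply Lemma~\ref{lem:seq} and the definition of $\omega$ on the four dyadic quadrants of that square. For every $\lambda\in I$ we get
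\begin{equation}\label{eq:amalgam}
 \sum_l\|\F_\lambda f\|_{L^2(J_l)}^q\lessapprox R^\omega\approx a^q\,\#P\,D^{-\theta}.
\end{equation}

Put $L=R^\eps$. Call $J_l$ \emph{bad} at $\lambda$ if
\[
 \#\{z\in P:\pi_\lambda z\in J_l\}>L^3D
 \qquad\text{or}\qquad
 \|\F_\lambda f\|_{L^2(J_l)}^q>L^3a^qD^{q/2}.
\]
By \eqref{eq:amalgam}, the number of bad intervals is $\lessapprox\#P/(L^3D)\le R/L^3$. Their $5L$-neighbourhood therefore meets $\lessapprox R/L^2$ unit intervals. Apply Lemma~\ref{lem:proj} to the unit squares meeting $P$. Each contains at most two points of $P$, and now $e(\tau)=1$. Outside a set of $\mu$-measure $1/10$, we conclude that
\begin{equation}\label{eq:few}
 \text{at most $\#P/5$ points of $P$ project within $4L$ of a bad interval.}
\end{equation}

Let $b_z=c_z(f)/|c_z(f)|$, fix an integer $j_0\ge20/\eps$, and define
\[
 U_j(\lambda,\xi)=\sum_{z\in P}b_z(\xi-\pi_\lambda z)^j\,\F_\lambda g_z(\xi),\qquad 0\le j<j_0 .
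\]
Choose $\zeta$ with $\hat\zeta\in C_c^\infty(\R)$ and $|\zeta|\ge1$ on $I$. The function $G_j(\lambda,\xi)=\zeta(\lambda)\xi^j\F_\lambda g(\xi)$ has Fourier transform in $C_c^\infty(\R^2)$. By \eqref{eq:packet}, $\zeta U_j$ is a sum of the $\phi_z^{G_j}$ with unimodular coefficients. Put $Y=Y(6L^4D,2L)$. By \eqref{eq:decmu} and Markov's inequality, we can fix $\lambda$ for which $\|\F_\lambda f\|_q\le1$, \eqref{eq:few} holds, and
\begin{equation}\label{eq:six}
 \sum_{j<j_0}\int_{\{\xi:(\lambda,\xi)\in Y\}}|U_j(\lambda,\xi)|^6\,d\xi\lessapprox R^{2(1-\alpha)}L^9D^2\,\#P .
\end{equation}

Let $X$ be the set of points at distance at least $3L$ from all bad intervals. Then $\{\lambda\}\times X\subset Y$. Since $X$ meets no bad interval, \eqref{eq:amalgam} gives
\begin{equation}\label{eq:L2X}
 \|\F_\lambda f\|_{L^2(X)}^2\lessapprox\big(L^3a^qD^{q/2}\big)^{(2-q)/q}a^q\,\#P\,D^{-\theta}\le L^3a^2\,\#P .
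\end{equation}
Choose a smooth $m\colon\R\to[0,1]$, supported in $X$ and equal to $1$ at distance at least $4L$ from the bad intervals, with $|m^{(j)}|\lesssim_jL^{-j}$. Consider the test function
\[
 U=\sum_{z\in P}m(\pi_\lambda z)\,b_z\,\F_\lambda g_z .
\]
By unitarity of $\F_\lambda$, \eqref{eq:few} and the frame property,
\[
 \br{\F_\lambda f,U}=\sum_{z\in P}m(\pi_\lambda z)|c_z(f)|\ge\tfrac45a\,\#P,\qquad\|U\|_2^2\le\#P .
\]
Expanding $m(\pi_\lambda z)$ about $\xi$ shows that
\[
 U'(\xi)=\sum_{j<j_0}\frac{(-1)^j}{j!}m^{(j)}(\xi)\,U_j(\lambda,\xi)
\]
differs from $U$ by $O(\#P\,L^{-j_0})=O(R^{-18})$ in both $L^2$ and $L^{q'}$. For large $R$ we therefore have $|\br{\F_\lambda f,U'}|\ge\frac34a\,\#P$ and $\|U'\|_2^2\le2\#P$. Also, $U'$ is supported in $X$, so $\|U'\|_6^6$ obeys the bound in \eqref{eq:six}.

Split $U'$ at the height $H$ defined by $H^2=R^{1-\alpha}L^7D$. The upper part satisfies
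\[
 \|U'\mathbf 1_{|U'|>H}\|_2^2\le H^{-4}\|U'\|_6^6\lessapprox L^{-5}\#P .
\]
By \eqref{eq:L2X}, its pairing with $\F_\lambda f$ is $\lessapprox a\,\#P/L$. Consequently
\[
 \tfrac12a\,\#P\le\|\F_\lambda f\|_q\,\|U'\mathbf 1_{|U'|\le H}\|_{q'}\le H^{2\gamma}(2\#P)^{1/q'} .
\]
Thus $a^q\#P\lesssim H^{2\theta}$, that is, $\Phi(f,P)\lesssim(R^{1-\alpha}L^7)^\theta$. Hence $\omega\le\theta(1-\alpha+7\eps)$.

In either case, letting $\eps\to0$ completes the proof.
\end{proof}

We now insert the weights and sum over squares.

\begin{proposition}[Weighted estimates]\label{prop:weight}
Let $\mu$ be an $(\alpha,K)$-measure, $\eps>0$, $f\in L^2$ and $\lambda'\in I$. Then
\begin{equation}\label{eq:all}
 \big[(\br z^{s-\gamma(1-\alpha)-\eps}c_z(f))_z\big]_{\lambda'}^q\lesssim\int\|f\|_{s,\lambda}^q\,d\mu(\lambda).
\end{equation}
If $f$ is supported in an interval of length $R\ge1$, located anywhere, then
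\begin{equation}\label{eq:supp}
 \big[(\br z^sc_z(f))_z\big]_{\lambda'}^q\lesssim R^{\theta(1-\alpha)+\eps}\int\|f\|_{s,\lambda}^q\,d\mu(\lambda).
\end{equation}
Both estimates also hold with $\alpha=0$ when $\mu$ is uniform on three points of $I$. The constants then depend on the separation of these points.
\end{proposition}

\begin{proof}
\emph{One square.} Let $Q$ be a dyadic square of side $w$, and let $\mu(E)\ge1/2$. We claim that
\begin{equation}\label{eq:square}
 \big[(c_z(f))_{z\in Q}\big]_{\lambda'}^q\lesssim w^{\theta(1-\alpha)+\eps}\int_E\|W_{Q,\lambda}\F_\lambda f\|_q^q\,d\mu(\lambda).
\end{equation}
On a subset of $E$ of measure at least $1/4$, the integrand is at most four times the integral. Apply Theorem~\ref{thm:local} to a multiple of $\Pi_Qf$ and the normalized restriction of $\mu$ to that subset. Then \eqref{eq:square} follows from \eqref{eq:Phi} and Lemma~\ref{lem:loc}(i),(ii).

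In the three-point case $E$ contains two of the points, say $\lambda_1$ and $\lambda_2$. By H\"older's inequality and \eqref{eq:disp},
\[
 \|\Pi_Qf\|_2^2\lesssim\|\F_{\lambda_1}\Pi_Qf\|_q\,\|\F_{\lambda_2}\Pi_Qf\|_q .
\]
As $Q$ meets $O(w)$ strips, $[(c_z(\Pi_Qf))_{z\in Q}]_{\lambda'}\lesssim w^\gamma\|\Pi_Qf\|_2$. Lemma~\ref{lem:loc} again gives \eqref{eq:square}.

\emph{One column.} For a small $c>0$, put
\[
 E_Q=\{\lambda\in I:\br{\pi_\lambda z_Q}\ge c\br{z_Q}\}.
\]
We have $\br{z_Q}\le\br{\pi_\lambda z_Q}+2|y_Q|$. So if $E_Q\ne I$, then $|y_Q|\ge\br{z_Q}/4$, and $I\setminus E_Q$ lies in an interval of length $8c$. Fix $c$ so small that $\mu(E_Q)\ge1/2$ for all $Q$.

Call a dyadic interval $\Delta$ of length $w\ge1$ \emph{allowed} if $w=1$ or $w\le c\dist(\Delta,0)/10$. Tile $\Delta\times\R$ by dyadic squares $Q$ of side $w$. On each of them $\br z\asymp\br{z_Q}$. If $\lambda\in E_Q$, then $\br\xi\gtrsim\br{z_Q}$ throughout $\pi_\lambda z_Q+[-5w,5w]$. For $\nu\ge2s+4$, Peetre's inequality gives
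\[
 \br{z_Q}^sW_{Q,\lambda}(\xi)\lesssim\br\xi^sW_{Q,\lambda}(\xi)^{1/2}\qquad(\xi\in\R).
\]
The projected centres of these squares are $w$-separated, so $\sum_QW_{Q,\lambda}^{q/2}\lesssim1$. Summing \eqref{eq:square} with $E=E_Q$ yields
\begin{equation}\label{eq:column}
 \big[(\br z^sc_z(f))_{y\in\Delta}\big]_{\lambda'}^q\lesssim w^{\theta(1-\alpha)+\eps}\int\|f\|_{s,\lambda}^q\,d\mu(\lambda).
\end{equation}

\emph{Summation.} The maximal allowed intervals partition $\R$. Each length $w$ occurs $O(1)$ times, and $\br z\gtrsim w$ above such an interval. Summing \eqref{eq:column}, with $\eps/2$ in place of $\eps$, proves \eqref{eq:all}. An interval of length $R+1$ is covered by $O(\log(2R))$ disjoint allowed intervals of length at most $R$. This proves \eqref{eq:supp}.
\end{proof}

\subsection{Global Regularity}

\begin{theorem}[Extension of regularity to all phases]\label{thm:global}
Let $f\in L^2(\R)$. Suppose that $E=\{\lambda\in\R:f\in\F L^q_{s,\lambda}\}$ has at least three points, and let $\alpha=\dim_HE$. Then
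\[
 f\in M^{2,q}_{1\otimes v_{s'},\lambda}\subset\F L^q_{s',\lambda}
 \qquad\text{for all }\lambda\in\R\text{ and }0\le s'<s-\gamma(1-\alpha).
\]
\end{theorem}

\begin{proof}
Suppose first that $\alpha>0$, and let $0<\alpha'<\alpha$. The set $E$ is the union of the compact sets $\{|\lambda|\le j:\|f\|_{s,\lambda}\le j\}$. By Frostman's lemma, one of them supports a probability measure with $\mu(J)\le K|J|^{\alpha'}$. Dilating $f$ rescales all phases and preserves the function spaces. We may therefore assume that $I$ contains both the support of $\mu$ and the phase in the conclusion. Now apply \eqref{eq:all} and \eqref{eq:chain}, with $\alpha'$ close to $\alpha$. If $\alpha=0$, use the uniform measure on three points of $E$.
\end{proof}

Suppose that $f\in L^2\cap\F L^q_{0,\lambda}$ for every $\lambda$. This holds, for example, for all $f\in M^{1,1}$. Define
\[
 s_f(\lambda)=\sup\{s\ge0:f\in\F L^q_{s,\lambda}\},\qquad s_f^\circ=\inf_{\lambda\in\R}s_f(\lambda).
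\]
For $q=1$, the number $s_f(\lambda)$ is the A-Barron order of $f$, and $\gamma=1/2$.

\begin{corollary}[Exceptional phases]\label{cor:marstrand}
For such $f$, we have $s_f(\lambda)=s_f^\circ$ for almost every $\lambda$. If $s_f^\circ<\infty$, then
\[
 \dim_H\{\lambda:s_f(\lambda)\ge s_f^\circ+\eta\}\le1-\frac\eta\gamma\qquad(0<\eta\le\gamma),
\]
and at most two phases satisfy $s_f(\lambda)>s_f^\circ+\gamma$.
\end{corollary}

\begin{proof}
We may assume $s_f^\circ<\infty$. Suppose that $\{s_f\ge s_f^\circ+\eta\}$ has at least three points and dimension $\alpha$, where $\eta>0$ is arbitrary. Theorem~\ref{thm:global} and $s_f^\circ\ge0$ give $s_f^\circ\ge s-\gamma(1-\alpha)$ for all $s<s_f^\circ+\eta$. Hence $\eta\le\gamma(1-\alpha)$, and all three assertions follow.
\end{proof}

\subsection{Phase Matching for Arbitrary Targets}

\begin{theorem}[STSAFT-modulation norms]\label{thm:mod}
Let $m=v_\sigma\otimes v_s$ with $\sigma\in\R$ and $s\ge0$. Let $\mu$ be an $(\alpha,K)$-measure and $\eps>0$. For all $f\in L^2(\R)$ and $\Lambda\ge1$,
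\begin{equation}\label{eq:mod}
 \sup_{|\lambda|\le\Lambda}\|f\|_{M^{q,q}_{m,\lambda}}
 \le C\,\Lambda^{\gamma(1-\alpha)/2+\eps}\Big(\int\|f\|^q_{M^{q,q}_{m,\Lambda t}}\,d\mu(t)\Big)^{1/q},
\end{equation}
where $C$ depends only on $q,\sigma,s,\alpha,K,\eps$ and the window.
\end{theorem}

\begin{proof}
We have $\|f\|_{M^{q,q}_{m,\lambda}}^q=\int\br y^{\sigma q}\|f\,T_yg\|_{s,\lambda}^q\,dy$. So it suffices to prove \eqref{eq:mod} for the norms $\|f\|_{s,\lambda}$, when $f$ is supported in an interval of length one. We may assume that the right side is finite. Put $R=\Lambda^{1/2}$ and $h(x)=f(x/R)$. Then
\begin{equation}\label{eq:scale}
 \|f\|_{s,\Lambda t}=R^{1/q-1}\|\br{R\xi}^s\F_th\|_q,\qquad R^s|\xi|^s\le\br{R\xi}^s\le R^s\br\xi^s .
\end{equation}

We next show that
\begin{equation}\label{eq:homog}
 \int\|h\|_{s,t}^q\,d\mu(t)\lesssim\int\big\||\xi|^s\F_th\big\|_q^q\,d\mu(t).
\end{equation}
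Let $Z=\int\|\F_th\|_q^q\,d\mu<\infty$. There is $c=c(\alpha,K)>0$ with $\mu\{t':|t'-t|\ge c\}\ge1/2$ for every $t$. This set contains some $t'$ with $\|\F_{t'}h\|_q^q\le2Z$, so \eqref{eq:disp} gives $\|\F_th\|_{q'}^q\lesssim Z$ for all $t\in I$. By H\"older's inequality,
\[
 \int_{|\xi|\le\rho}|\F_th|^q\,d\xi\le C\rho^{2-q}Z\le Z/2
\]
for a small constant $\rho$. Thus at least half of $Z$ comes from $|\xi|>\rho$, where $\br\xi\asymp|\xi|$. This proves \eqref{eq:homog}.

By \eqref{eq:chain} and \eqref{eq:supp}, $\sup_{t\in I}\|h\|_{s,t}^q$ is at most $CR^{\theta(1-\alpha)+\eps}$ times the left side of \eqref{eq:homog}. Combining this with \eqref{eq:homog} and \eqref{eq:scale} proves the theorem.
\end{proof}

Taking $\alpha=1$, we see that for every target the mean of the norm over $[-\Lambda,\Lambda]$ is within $C_\eps\Lambda^\eps$ of its supremum. To apply the theorem to \eqref{eq:B}, consider targets $f\in L^2$ for which $B^*=\sup_{|\lambda|\le\Lambda}B_\lambda(f)$ is positive and finite. Put
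\[
 \mathcal E_{\Lambda,\eta}(f)=\{t\in I:B_{\Lambda t}(f)\le\Lambda^{-\eta}B^*\},
\]
and let $\mathcal H^\alpha_\infty$ denote Hausdorff content.

\begin{corollary}[Phases that improve the approximation bound]\label{cor:bound}
Let $\eta>0$ and $0<\alpha\le1$. If $\alpha>1-4\eta$, then
\[
 \sup_f\mathcal H^\alpha_\infty\big(\mathcal E_{\Lambda,\eta}(f)\big)\longrightarrow0\qquad(\Lambda\to\infty).
\]
\end{corollary}

\begin{proof}
Suppose that the content is at least $c>0$. Remove an open interval about $0$, of length depending only on $c$ and $\alpha$, so that a compact set of content at least $c/2$ remains. By Frostman's lemma it supports an $(\alpha,K)$-measure $\mu$ with $K=K(c)$. On this set $\br{\Lambda t}\asymp\Lambda$. Theorem~\ref{thm:mod} with $q=1$ gives
\[
 B^*\lesssim\Lambda^{(1-\alpha)/4+\eps}\int B_{\Lambda t}(f)\,d\mu(t)\le\Lambda^{(1-\alpha)/4+\eps-\eta}B^* .
\]
For small $\eps$ this bounds $\Lambda$ independently of $f$.
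\end{proof}

\section{Extremal Examples}\label{sec:ex}

\subsection{A Localized Dirac Comb}

Fix $0<\alpha<1$. For large dyadic $R$, let
\[
 h_R=\Pi_{[0,R)^2}\Big(\sum_{j\in\Z}\delta_j\Big)\in C_c^\infty([-2R,3R]).
\]
Let $E_R$ be the union of the intervals $[\lambda_0,\lambda_0+R^{-2}]$, where $\lambda_0=2u/d\in[0,\frac12)$ with integers $u$ and $1\le d\le R^\alpha$. There are $\asymp R^{2\alpha}$ distinct points $\lambda_0$, and they are $2R^{-2\alpha}$-separated. The normalized Lebesgue measure $\mu_R$ on $E_R$ satisfies
\[
 \mu_R(J)\lesssim\min\{R^{2-2\alpha}|J|,\ |J|+R^{-2\alpha}\}.
\]
Hence it is an $(\alpha,K)$-measure with $K$ independent of $R$.

\begin{lemma}\label{lem:comb}
We have $\|h_R\|_2\lesssim R$ and
\begin{align}
 c_z(h_R)&=1+O(R^{-1})&&(z\in\Z^2\cap[0,R)^2),\label{eq:combc}\\
 \|h_R\|_{s,\lambda}&\lesssim R^{1+s+\alpha\gamma}&&(\lambda\in E_R).\label{eq:combn}
\end{align}
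\end{lemma}

\begin{proof}
The coefficient of the comb at $z\in\Z^2$ is $g(0)=1$. The identity $g_z-\Pi_Q^*g_z=M_kT_y\tilde g$ from the proof of Lemma~\ref{lem:loc} gives \eqref{eq:combc}.

For $\lambda_0=2u/d$, the unimodular sequence $e^{-i\pi\lambda_0j^2}$ has period $d$. So $\F_{\lambda_0}$ maps the comb to $\sum_j\varkappa_j\delta_{j/d}$, where $\varkappa_j$ has period $d$ and $\sum_{j\bmod d}|\varkappa_j|^2=1$. By H\"older's inequality, $\sum_{j\bmod d}|\varkappa_j|^q\le d^\theta$. With $W=W_{[0,R)^2,\lambda_0}$, the kernel bound \eqref{eq:kernel} gives
\[
 |\F_{\lambda_0}h_R(\xi)|\lesssim\sum_j|\varkappa_j|\,W(j/d)\,R\br{R(\xi-j/d)}^{-\nu}.
\]
The points $j/d$ are $1/R$-separated, so
\[
 \|h_R\|_{s,\lambda_0}^q\lesssim R^{q-1}\sum_j|\varkappa_j|^qW(j/d)^q\br{j/d}^{sq}\lesssim R^{q+sq}d^{\theta}.
\]
The same computation with exponent $2$ and no weight gives $\|h_R\|_2\lesssim R$.

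If $|\lambda-\lambda_0|\le R^{-2}$, then $C_{-\lambda}h_R$ is the product of $C_{-\lambda_0}h_R$ and $e^{i\pi(\lambda_0-\lambda)x^2}\chi(x/(4R))$. The Fourier transform of the second factor is bounded in $L^1_{v_s}$. This proves \eqref{eq:combn}.
\end{proof}

\subsection{Sharpness for STSAFT-Modulation Norms}

\begin{proposition}\label{prop:sharp1}
For each $0<\alpha\le1$ and each weight $m$ in Theorem~\ref{thm:mod}, the exponent $\gamma(1-\alpha)/2$ cannot be lowered, even for $f\in C_c^\infty([-2,3])$. If $\eta>0$ and $0<\alpha<1-4\eta$, then the supremum in Corollary~\ref{cor:bound} is bounded away from zero for all large $\Lambda=4^j$.
\end{proposition}

\begin{proof}
For $\alpha=1$ the exponent is $0$, and a mean cannot exceed a supremum. Let $\alpha<1$, $\Lambda=R^2$ and $f(x)=h_R(Rx)$. For functions supported in a fixed interval, $\|f\|_{M^{q,q}_{m,\lambda}}\asymp\|f\|_{s,\lambda}$ uniformly in $\lambda$. This is the usual local equivalence, applied to $C_{-\lambda}f$.

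By \eqref{eq:combc},
\[
 \big[(\br z^sc_z(h_R))_z\big]_0\gtrsim R^{s+1/2+1/q}=R^{1+s+\gamma}.
\]
Apply \eqref{eq:supp} and \eqref{eq:homog} with the normalized Lebesgue measure on $[\frac12,1]$. They give $t_0\in[\frac12,1]$ with $\||\xi|^s\F_{t_0}h_R\|_q\gtrsim R^{1+s+\gamma-\eps}$. By \eqref{eq:scale} and \eqref{eq:combn},
\[
 \|f\|_{M^{q,q}_{m,\Lambda t_0}}\gtrsim\Lambda^{\gamma(1-\alpha)/2-\eps}\,\|f\|_{M^{q,q}_{m,\Lambda t}}\qquad\text{for every }t\in E_R .
\]
Taking $\mu=\mu_R$ proves the first assertion. For the second, take $q=1$ and note that $\br{\Lambda t_0}\asymp\Lambda$. Thus $E_R\subset\mathcal E_{\Lambda,\eta}(f)$ for large $R$. Finally, $\mathcal H^\alpha_\infty(E_R)\ge1/K$.
\end{proof}

\subsection{Sharpness for A-Barron and A-Fourier--Lebesgue Orders}

\begin{proposition}\label{prop:sharp2}
Let $0<\alpha<1$, $\eta=\gamma(1-\alpha)$ and $s>\eta$. There is $f\in L^2$, with $f\in\F L^q_{0,\lambda}$ for all $\lambda$, such that $s_f^\circ=s-\eta$ and $f\in\F L^q_{s,\lambda}$ on a set of phases of Hausdorff dimension $\alpha$. Thus the loss in Theorem~\ref{thm:global} and the dimension bound in Corollary~\ref{cor:marstrand} are attained. Also, two phases can satisfy $s_f(\lambda)>s_f^\circ+\gamma$.
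\end{proposition}

\begin{proof}
Take a rapidly increasing dyadic sequence $R_j$, and put
\[
 f=\sum_ja_jh_{R_j},\qquad a_j=j^{-2}R_j^{-1-s-\alpha\gamma},\qquad E=\bigcap_jE_{R_j}.
\]
By Lemma~\ref{lem:comb}, $f\in L^2$, and $f\in\F L^q_{s,\lambda}$ for $\lambda\in E$.

Farey fractions are equidistributed. So if $R_j$ grows fast enough, each interval of $E_{R_{j-1}}$ contains at least $m_j\asymp R_j^{2\alpha}R_{j-1}^{-2}$ intervals of $E_{R_j}$, separated by gaps of at least $\delta_j=R_j^{-2\alpha}$. The standard bound for such Cantor sets \cite[Example 4.6]{FalconerBook} gives
\[
 \dim_HE\ge\liminf_{j\to\infty}\frac{\log(m_2\cdots m_{j-1})}{-\log(m_j\delta_j)}=\alpha ,
\]
provided that $\log R_{j-1}=o(\log R_j)$. The obvious covers give $\dim_HE\le\alpha$. By Theorem~\ref{thm:global}, $f\in\F L^q_{0,\lambda}$ for all $\lambda$, and $s_f^\circ\ge s-\eta$.

Consider $z\in\Z^2\cap[R_j/2,R_j)^2$. The earlier summands have coefficient zero at $z$, because of their supports. The other summands have coefficients with positive real part, by \eqref{eq:combc}. Hence $|c_z(f)|\gtrsim a_j$, and
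\[
 \big[(\br z^{s'}c_z(f))_z\big]_0\gtrsim a_jR_j^{1+s'+\gamma}=j^{-2}R_j^{s'-s+\eta}\qquad\text{for all }j.
\]
This norm is therefore infinite for every $s'>s-\eta$. Suppose that $f\in\F L^q_{s',\lambda}$ for all $\lambda\in I$ and some such $s'$. Then $\|f\|_{s',\lambda}$ is bounded on a compact set of positive measure. Normalized Lebesgue measure on that set contradicts \eqref{eq:all} with $\alpha=1$. Thus $s_f^\circ=s-\eta$.

For the last assertion, take any $s>2\gamma$. For large $\rho$, define $R$ by $R^s=\rho^{s+2\gamma}$, and let
\[
 \varphi_\rho(x)=\rho^{-s-1/q}\exp\big(\pi(i-\rho^{-2})(x-R)^2\big).
\]
Then $\rho^{s+1/q}|\F_\lambda\varphi_\rho|$ is a Gaussian centred at $-\lambda R$. For $\lambda=1$ it has height $\rho$ and width $1/\rho$. For fixed $\lambda\ne1$ it has height $\asymp1$ and width $\asymp\rho$. Therefore
\[
 \|\varphi_\rho\|_{s,0}\asymp\|\varphi_\rho\|_{s,1}\asymp1,\qquad
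 \|\varphi_\rho\|_{s',\lambda}\asymp R^{s'}\rho^{-s}\quad(\lambda\ne0,1).
\]
Let $f=\sum_jj^{-2}\varphi_{\rho_j}$ with $\rho_j$ rapidly increasing. For $\lambda\ne0,1$, the transforms of the summands are disjoint up to Gaussian tails, since $\rho=o(R)$. Hence $s_f(\lambda)=s^2/(s+2\gamma)$ at these phases, whereas $s_f(0),s_f(1)\ge s$. The gain is at least $2\gamma s/(s+2\gamma)>\gamma$.
\end{proof}

\subsection{Summary}

For $0<\eta<1/4$, a target can lower the bound \eqref{eq:B} by a factor $\Lambda^\eta$ on a fractal set of phases, and the critical dimension of that set is $1-4\eta$. For A-Barron orders on the whole line, the corresponding dimension is $1-2\eta$ for $0<\eta<1/2$. In both cases the extremal sets are neighbourhoods of rational phases, or Cantor sets built from them, and they arise from interference in a Dirac comb. We have treated one dimension, $1\le q<2$ and $s\ge0$. The size of the $\eps$-losses and the endpoint $\alpha=1-4\eta$ in Corollary~\ref{cor:bound} are not determined here.

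\end{document}
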